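# Online Equilibrium and Offline Local Optimization are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient equilibrium (GEQ) asks that the gradients along a sequence of online decisions average to zero. Known efficient algorithms rely on structural conditions such as restorativity, and the guarantee can be met by sitting at a saddle point forever.

We remove both limitations. For nonnegative, nonconvex losses chosen by an adaptive adversary, we study *$k$-th order equilibrium*: shifting all decisions by $\delta$ lowers the average loss by at most $C\|\delta\|^{k+1}+o(1)$, and the expected average loss is asymptotically no worse than that of a baseline. We prove that, for every $k$, this task is polynomial-time equivalent to finding an approximate $k$-th order local minimum of one fixed function. Consequently, orders one, two and three are attainable in polynomial time at rate $\tilde O(T^{-1/2})$, while every higher order is NP-hard. At order one, a one-line change to gradient descent attains GEQ on all smooth nonnegative losses with exactly the minimax error. At order two, the smallest eigenvalue of the average Hessian is at least $-O(\sqrt{\log(dT)/T})$, which is optimal up to the $T$ inside the logarithm.

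## 1 Introduction

Angelopoulos, Jordan and Tibshirani (2025) proposed *gradient equilibrium* as an online version of stationarity. Decisions $\theta_t\in\mathbb R^d$ achieve it on losses $\ell_t$ if
$$\frac1T\sum_{t=1}^T\nabla\ell_t(\theta_t)\to0 .$$
In applications, $\theta_t$ is a correction to a base model, and GEQ expresses unbiasedness or coverage. Lee, Haghtalab, Jordan and Tibshirani (2026) located GEQ within online learning by proving it equivalent to Blackwell approachability. Its relation to offline nonconvex optimization, the theory it is meant to lift, is less clear. There are three gaps.

- **Stronger assumptions.** Offline, it is enough that the loss be smooth and bounded below. The standard online assumption is *restorativity*: $\langle\theta,\nabla\ell_t(\theta)\rangle\ge0$ whenever $\|\theta\|\ge h$. Nonconvex models have no reason to satisfy it. Lee et al. (2026, Remark 1) note that randomized decisions lead to generally intractable problems over distributions, and they ask for other tractable conditions.
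- **Weaker conclusions.** Offline methods escape saddle points, and GEQ need not. If every loss is even, as when the correction is a low-rank matrix $\theta\theta^\top$, then $\theta_t\equiv0$ has zero GEQ error regardless of the data.
- **No control of the loss.** A descent method never ends above its starting value. GEQ makes no such promise, and the reduction of Lee et al. plays decisions of ever larger norm.

To address all three, consider the average loss after a common shift,
$$F_T(\delta)=\frac1T\sum_{t=1}^T\ell_t(\theta_t+\delta).$$
GEQ says that $\delta=0$ is nearly stationary for $F_T$. We ask that it be nearly a *$k$-th order local minimum*, and that the corrections do no harm relative to the base model $\theta=0$. That is, we ask that
$$\mathrm{Err}_{k,C}=\sup_{\|\delta\|\le1}\Big\{F_T(0)-F_T(\delta)-C\|\delta\|^{k+1}\Big\},\qquad \mathrm{Harm}=\frac1T\sum_{t=1}^T\big(\ell_t(\theta_t)-\ell_t(0)\big)\tag{1}$$
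both be small in expectation. The harm condition also rules out a vacuous solution for bounded losses, which is to sample from a ball so large that shifts barely change the distribution.

**Contributions.** We show that the adversarial online problem has the same computational frontier as the offline one.

- **Reducing equilibrium to offline descent.** In Section 3, we convert any offline $k$-th order descent oracle into an online learner. It has error $\tilde O(T^{-1/2})$, and its *total* expected harm does not grow with $T$ (Theorem 4). At a slower polynomial rate, one gradient per round is enough feedback (Theorem 5). A warmup addresses the question of Lee et al.: on $\beta$-smooth nonnegative losses with $\ell_t(0)\le\Delta$, the minimax root-mean-square GEQ error is exactly $\sqrt{2\beta\Delta/T}$ (Theorem 1). This is the classical offline bound for gradient descent, including its constant.
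- **Reducing offline descent to equilibrium.** In Section 4, we prove the converse (Theorem 6). Both reductions preserve $C$ up to a factor that depends only on $k$.
- **Applications.** In Section 5, we deduce that order $k$ is tractable for $k\le3$ and NP-hard for $k\ge4$ (Theorem 8). We also give nearly sharp rates at order two (Theorem 9) and a consequence for nonconvex games.

**Technical overview.** We view (1) as an approachability problem whose payoff is the Taylor polynomial of $\ell_t$ at $\theta_t$. Blackwell's algorithm needs a halfspace oracle and a projection, and neither is readily available.

For the halfspace oracle, we observe that every relevant approach direction describes the generator of a Lévy process. Running that process from the baseline for an exponential time gives a decision whose expected payoff in that direction is its expected excess loss. Nonnegativity of the loss then replaces restorativity.

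Exact projection is intractable at order three. We use the primal viewpoint of Lee et al., in which the average payoff is compared with an average of synthetic payoffs. Each synthetic payoff only has to be one on which the offline oracle fails to descend.

### 1.1 Related work

**Gradient equilibrium.** Recent work treats constraints (Ding et al., 2025; K. Zhang et al., 2026), momentum (Romano et al., 2026), and reductions from regret (Liu et al., 2026). These guarantees are first-order, and they assume restorativity, inward flow, or a Blackwell-type condition for deterministic decisions. Comparison with shifted decisions is the *no-move regret* of Angelopoulos et al. (2025).

**Nonconvex online learning.** Agarwal et al. (2019) and Suggala and Netrapalli (2020) reduce nonconvex regret minimization to *global* offline optimization. Our theorem is a local counterpart, whose oracle is efficient for $k\le3$. Hazan et al. (2017) control first and second derivatives of a sliding average of losses at the current point, whereas we evaluate each loss at the decision that incurred it. Cai et al. (2024) study local deviations on constrained domains. They obtain guarantees with slack of order $\|\delta\|^2$ and prove hardness beyond this first-order regime.

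**Offline local optimization.** Second-order points can be found efficiently (Nesterov and Polyak, 2006). Anandkumar and Ge (2016) proved the same for third order and hardness for fourth order; see also Murty and Kabadi (1987). Our offline arguments follow theirs in outline. We need a version with a uniform constant $C$, so that the target set is convex and closed.

**Techniques.** The drift-only case of our sampler is the exponential scaling of Q. Zhang and Cutkosky (2024), which builds on Cutkosky et al. (2023). Playing a stationary distribution of the deviations is standard in $\Phi$-regret minimization (Blum and Mansour, 2007; B. Zhang et al., 2024). Projecting with an approximation oracle goes back to Kakade et al. (2009). Our potentials come from parameter-free learning (Orabona and Pál, 2016) and matrix multiplicative weights (Tsuda et al., 2005).

## 2 Models and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\oplus$ for concatenation. The order $k\ge1$ is fixed, and $C=C(d)\ge1$ is polynomially bounded. Let $\mathcal P_k$ be the Euclidean space of polynomials $P(x)=\sum_{j=1}^k\langle P_j,x^{\otimes j}\rangle$ with symmetric coefficient tensors and $\|P\|^2=\sum_j\|P_j\|^2$. By Cauchy–Schwarz,
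$$|P(x)|\le\sqrt k\,\|P\|\max(1,\|x\|)^k.\tag{2}$$
Running times count arithmetic operations, elementary functions, eigendecompositions, and draws from standard distributions. We do not track bit precision. The label "Proposition" is reserved for known facts.

### 2.1 Higher-Order Equilibrium

In round $t$, Nature chooses $\ell_t$ knowing the entire past. The Learner draws $\theta_t$ with fresh randomness, without seeing $\ell_t$. We write $\mathbb E_t$ for expectation given the past and $\ell_t$.

Let $P_{\ell,\theta}\in\mathcal P_k$ be the degree-$k$ Taylor polynomial of $\delta\mapsto\ell(\theta+\delta)-\ell(\theta)$. Unless stated otherwise, the Learner observes $P_t=P_{\ell_t,\theta_t}$.

**Assumption 1.** There is $G\ge1$ such that every loss $\ell$ is $C^k$ and satisfies, for all $\theta,\delta\in\mathbb R^d$,
$$\ell\ge0,\qquad \ell(0)\le G,\qquad\|P_{\ell,\theta}\|\le G,\qquad|\ell(\theta+\delta)-\ell(\theta)-P_{\ell,\theta}(\delta)|\le\|\delta\|^{k+1}.$$

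After rescaling, this holds for any nonnegative loss with bounded derivatives of orders $1,\dots,k+1$. It implies that $\ell$ is $G$-Lipschitz, so $0\le\mathrm{Err}_{k,C}\le G$. By translating each loss, the baseline $0$ may be replaced by the iterates of any other online algorithm.

**Definition 1 (Efficient learner).** An *efficient $(k,C)$-learner* takes $(d,G,\varepsilon)$, chooses a horizon $T$, and runs in total time $\mathrm{poly}(d,G,1/\varepsilon)$. Against every Nature obeying Assumption 1, it ensures $\mathbb E\,\mathrm{Err}_{k,C}\le\varepsilon$ and $\mathbb E\,\mathrm{Harm}\le\varepsilon$.

For $k=1$, vanishing error is exactly GEQ. For $k=2$, it says in addition that the average Hessian is asymptotically positive semidefinite.

### 2.2 Offline Local Optimization

**Definition 2 (Efficient local minimizer).** An *efficient $(k,C)$-minimizer* may query Taylor polynomials of one fixed loss $\ell$ obeying Assumption 1. In time $\mathrm{poly}(d,G,1/\varepsilon)$, it returns a single point $\theta$ that meets both guarantees of Definition 1 with $T=1$ and $\ell_1=\ell$.

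We pass between the two problems through a one-step primitive.

**Definition 3 (Descent oracle).** A *$(k,C)$-descent oracle* takes $P\in\mathcal P_k$, a bound $B\ge\max(1,\|P\|)$, and a tolerance $\tau\in(0,1]$. It returns $x\in\mathbb R^d$ in time $q=\mathrm{poly}(d,B,1/\tau)$. The call *succeeds* if
$$P(x)+\|x\|^{k+1}\le-1/q.$$
It must succeed with probability at least $1/2$ whenever
$$\min_{\|\delta\|\le1}\big\{P(\delta)+C\|\delta\|^{k+1}\big\}\le-\tau.\tag{3}$$

Success can be checked, so repetition makes the failure probability exponentially small.

### 2.3 Potentials

**Proposition 1.** Let $0\le\lambda\le1$. Define $\varphi(w)=\cosh\|w\|$ on a Euclidean space and $\psi(M)=\frac1d\operatorname{tr}e^M$ on symmetric $d\times d$ matrices. If $\|v\|\le\lambda$ and $\|V\|_{\rm op}\le\lambda$, then
$$\varphi(w+v)\le(1+\lambda^2)\varphi(w)+\langle\nabla\varphi(w),v\rangle,\qquad\psi(M+V)\le(1+\lambda^2)\psi(M)+\langle e^M/d,V\rangle.$$

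*Proof of Proposition 1.* The Hessian of $\varphi$ has eigenvalues $\cosh\|w\|$ and $\sinh\|w\|/\|w\|\le\cosh\|w\|$. Also $\varphi(w+rv)\le e^r\varphi(w)$ for $r\in[0,1]$. So the Taylor remainder is at most $\lambda^2\varphi(w)\int_0^1(1-r)e^r\,dr\le\lambda^2\varphi(w)$. The second bound follows from the Golden–Thompson inequality $\operatorname{tr}e^{M+V}\le\operatorname{tr}(e^Me^V)$ and $e^V\preceq I+V+V^2$. ∎

## 3 Reducing Equilibrium to Offline Descent

We first construct a randomized halfspace oracle and apply it at order one. We then show how a descent oracle replaces projection, and combine the two.

### 3.1 A Randomized Halfspace Oracle

Let $b\in\mathbb R^d$ and $A\succeq0$, and let $\nu$ be a finite list of jumps $x_i\in\mathbb R^d$ with rates $\nu_i\ge0$. Draw $s\sim\mathrm{Exp}(1)$. Given $s$, independently draw $Z\sim N(0,I)$ and $N_i\sim\mathrm{Poisson}(s\nu_i)$. We write $\mathrm{Res}(b,A,\nu)$ for the law of
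$$\theta=sb+\sqrt{2s}\,A^{1/2}Z+\sum_iN_ix_i .$$

**Proposition 2 (Resolvent identity).** Let $\ell$ be $C^2$ with bounded gradient and Hessian. If $A=0$, it suffices that $\ell$ be $C^1$ with bounded gradient. For $\theta\sim\mathrm{Res}(b,A,\nu)$,
$$\mathbb E\,\ell(\theta)-\ell(0)=\mathbb E\Big[\langle b,\nabla\ell(\theta)\rangle+\langle A,\nabla^2\ell(\theta)\rangle+\sum_i\nu_i\big(\ell(\theta+x_i)-\ell(\theta)\big)\Big].$$

*Proof of Proposition 2.* The bracket is $\mathcal L\ell(\theta)$, where $\mathcal L$ generates a Lévy process $X$ with $X_0=0$. Given $s$, the point $\theta$ has the law of $X_s$. By Dynkin's formula, $m(r)=\mathbb E\,\ell(X_r)$ has the bounded derivative $m'(r)=\mathbb E\,\mathcal L\ell(X_r)$. Integration by parts gives $\int_0^\infty e^{-r}m'(r)\,dr=\int_0^\infty e^{-r}m(r)\,dr-m(0)$. ∎

The left side is at least $-\ell(0)$ for every nonnegative loss, however large $(b,A,\nu)$ is. Thus Blackwell's inequality holds up to a bounded error, through a sampler that knows nothing about the loss.

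### 3.2 Warmup: GEQ without Restorativity

At order one, the Learner observes only a vector $g_t(\theta_t)$. Starting from $x_1=0$, it plays
$$\theta_t=s_tx_t,\qquad x_{t+1}=x_t-\eta\,g_t(\theta_t),\qquad s_t\sim\mathrm{Exp}(1).\tag{4}$$
Write $\bar g=\frac1T\sum_tg_t(\theta_t)$. Assumption 1 is not needed for the next result.

**Theorem 1.** Fix any $T\ge1$.

(a) Suppose each $g_t$ is a measurable vector field with $\|g_t\|\le L$ and $\int_0^1\langle g_t(rx),x\rangle\,dr\ge-\Delta$ for all $x$. Then (4) ensures
$$\mathbb E\|\bar g\|^2\le \frac{L^2}{T}+\frac{2\Delta}{\eta T}.$$

(b) Suppose $g_t=\nabla\ell_t$ is $\beta$-Lipschitz, $\ell_t\ge0$, and $\ell_t(0)\le\Delta$. Then (4) with $\eta=1/\beta$ ensures
$$\mathbb E\|\bar g\|^2\le\frac{2\beta\Delta}{T}.$$

(c) In the setting of (b) with $d\ge2$, Nature can force $\mathbb E\|\bar g\|^2\ge2\beta\Delta/T$ against every Learner, using only least-squares losses.

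*Proof of Theorem 1.* Let $U_t(x)=\int_0^1\langle g_t(rx),x\rangle\,dr$, so that $U_t(sx)=\int_0^s\langle g_t(rx),x\rangle\,dr$. By Fubini's theorem,
$$\mathbb E_tU_t(\theta_t)=\int_0^\infty e^{-r}\langle g_t(rx_t),x_t\rangle\,dr=\mathbb E_t\langle g_t(\theta_t),x_t\rangle.$$
Therefore
$$\mathbb E_t\|x_{t+1}\|^2-\|x_t\|^2=\mathbb E_t\big[\eta^2\|g_t(\theta_t)\|^2-2\eta U_t(\theta_t)\big].$$
In (a), the right side is at most $\eta^2L^2+2\eta\Delta$. In (b), we have $U_t=\ell_t-\ell_t(0)$. Smoothness and nonnegativity give $\|\nabla\ell_t\|^2\le2\beta\ell_t$, so the right side is at most $2\eta\Delta$. Both claims follow by summing over $t$, since $x_{T+1}=-\eta T\bar g$.

For (c), Nature picks a unit vector $e_t$ orthogonal to $\sum_{i<t}g_i(\theta_i)$ and a fresh uniform sign $\sigma_t$. It plays
$$\ell_t(\theta)=\tfrac\beta2\Big(\langle e_t,\theta\rangle-\sigma_t\sqrt{2\Delta/\beta}\Big)^2.$$
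The gradient is parallel to $e_t$. Averaged over $\sigma_t$, its squared norm is $\beta^2\langle e_t,\theta_t\rangle^2+2\beta\Delta$. Pythagoras' theorem finishes the proof. ∎

**Remark 1.** The condition in (a) holds for gradients of nonnegative Lipschitz $C^1$ losses with $\ell_t(0)\le\Delta$. It also holds for every measurable, $L$-bounded restorative field, with $\Delta=Lh$. In that case (a) recovers, in mean square, the bound of Angelopoulos et al. (2025).

**Remark 2.** Randomization is necessary. Against a deterministic Learner with $d=1$, Nature can compute $\theta_t$ and play $1+\sin(\theta-\theta_t)$, so every gradient equals $1$. At order two, even restorativity does not help. The loss $2\sqrt{1+\theta^2}+\frac13\cos(3(\theta-\theta_t))$ is restorative with $h=1$, yet its second derivative at $\theta_t$ is at most $-1$.

### 3.3 Technical Lemmas

The first lemma lets one potential control both error and harm.

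**Lemma 2.** Suppose $\ell_t\ge0$ and $\ell_t(0)\le\Delta$. Let $\Phi_t\ge0$ and $D_t$ be bounded adapted sequences, with $\Phi_0$ constant, such that
$$\Phi_t\le\Phi_{t-1}-D_t\quad\text{and}\quad\mathbb E_tD_t\ge\mathbb E_t\ell_t(\theta_t)-\ell_t(0).$$
Then $\mathbb E\,\mathrm{Harm}\le\Phi_0/T$ and $\mathbb E\,\Phi_T\le\Phi_0+T\Delta$.

*Proof of Lemma 2.* Summing gives $\mathbb E\,\Phi_T+T\,\mathbb E\,\mathrm{Harm}\le\Phi_0$. Now use $\Phi_T\ge0$ and $\mathrm{Harm}\ge-\Delta$. ∎

Next, we work in $\mathcal P_k\oplus\mathbb R$ with payoffs $J_t=P_t\oplus1$, so $\|J_t\|\le2G$. Define
$$a_0=0\oplus1,\qquad a_C(x)=(x,x^{\otimes2},\dots,x^{\otimes k})\oplus C\|x\|^{k+1}.$$
Then $\langle a_C(x),Q\oplus c\rangle=Q(x)+Cc\|x\|^{k+1}$.

Our approach directions lie in the cone $W$ of finite sums $w=\nu_0a_0+\sum_{i\ge1}\nu_i\,a_1(x_i)$ with nonnegative coefficients. We store $w$ together with such a representation, and write $\nu(w)$ for its list of jumps $x_i$ and rates $\nu_i$, $i\ge1$. By Assumption 1,
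$$\langle w,J_t\rangle\ge\sum_{i\ge1}\nu_i\big(\ell_t(\theta_t+x_i)-\ell_t(\theta_t)\big).\tag{5}$$
Algorithm 1 is our substitute for projection onto $W$.

> **Algorithm 1: $\mathrm{Project}(z)$ with a descent oracle**
>
> **Require:** $\|z\|\le K:=2GT$. Let $\tau=1/T$.
>
> 1. Initialize $w=0$.
> 2. Write $w-z=Q\oplus c$. If $c<-\tau$, set $a=a_0$ and go to Step 4.
> 3. Call the oracle $r$ times on $Q/(c+2\tau)$, with bound $B=K/\tau$ and tolerance $\tau/(K+2)$. If no call succeeds, return $w$. Otherwise set $a=a_1(x)$ for a successful output $x$.
> 4. Replace $w$ by the projection of $z$ onto $\mathrm{cone}\{w,a\}$, and go to Step 2.

**Lemma 3.** Algorithm 1 always stops within $N=\mathrm{poly}(d,G,T)$ passes and returns $w\in W$ with $\|w\|\le\|z\|$. If $r=\lceil\log_2(NT^2)\rceil$, then with probability at least $1-T^{-2}$,
$$\langle a_C(\delta),w-z\rangle\ge-3C/T\quad\text{for all }\|\delta\|\le1.\tag{6}$$

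*Proof of Lemma 3.* Every iterate is the projection of $z$ onto a closed convex cone, so $\|w\|\le\|z\|$ and $\|w-z\|\le K$. In Step 3, we therefore have $c+2\tau\in[\tau,K+2]$, and the bound $B$ is valid.

Let $n=w-z$. A direction chosen in Step 2 has $\langle a,n\rangle<-\tau$. A direction chosen in Step 3 has
$$\langle a,n\rangle\le Q(x)+(c+2\tau)\|x\|^{k+1}\le-\tau/q.$$
By (2), success forces $\|x\|\le\sqrt kB$, so $\|a\|$ is polynomially bounded. The cone in Step 4 contains $w+ua$ for every $u\ge0$. Hence that step lowers $\|n\|^2$ by at least $\langle a,n\rangle^2/\|a\|^2$, which is inverse polynomial. Since $\|n\|^2\le K^2$ initially, the number of passes is polynomial.

By a union bound, with probability at least $1-N2^{-r}$ the algorithm does not stop on an input that satisfies (3). In that case, for all $\|\delta\|\le1$,
$$Q(\delta)+C(c+2\tau)\|\delta\|^{k+1}\ge-\tau.$$
So the left side of (6) is at least $-(2C+1)\tau\ge-3C/T$. ∎

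### 3.4 Main Result: Equilibrium of Every Order

> **Algorithm 2: Equilibrium with a descent oracle**
>
> **Require:** $T\ge2$. Let $\lambda=\sqrt{\log(2T+2)/T}$, $\mu=\lambda/(2G)$, $\rho=1/(1+\lambda^2)$, and $w_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\eta_t=G\rho^t\mu\sinh(\mu\|w_{t-1}\|)/\|w_{t-1}\|$, or $\eta_t=0$ if $w_{t-1}=0$.
> 2. Play $\theta_t\sim\mathrm{Res}(0,0,\eta_t\nu(w_{t-1}))$, where $\eta_t$ multiplies the rates.
> 3. Observe $J_t=P_t\oplus1$ and set $w_t=\mathrm{Project}(w_{t-1}-J_t)$.

**Theorem 4.** Suppose Assumption 1 holds and a $(k,C)$-descent oracle is given. Fix any $T\ge2$. Algorithm 2 runs in time $\mathrm{poly}(d,G,T)$ and ensures
$$\mathbb E\,\mathrm{Err}_{k,C+1}\le4CG\sqrt{\frac{(k+1)\log(2T+2)}T}+\frac{3C+G}T,\qquad\mathbb E\,\mathrm{Harm}\le\frac GT.$$

*Proof of Theorem 4.* By Lemma 3 and induction, $\|w_{t-1}-J_t\|\le2Gt$, so every call to Algorithm 1 is valid. Each list $\nu(w_t)$ has at most $N$ jumps. This gives the running time.

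Let $\Phi_t=G\rho^t\cosh(\mu\|w_t\|)$. We have $\|w_t\|\le\|w_{t-1}-J_t\|$ and $\|\mu J_t\|\le\lambda\le1$. Proposition 1 therefore gives
$$\Phi_t\le\Phi_{t-1}-D_t,\qquad D_t=\eta_t\langle w_{t-1},J_t\rangle.$$
By (5) and Proposition 2, $\mathbb E_tD_t\ge\mathbb E_t\ell_t(\theta_t)-\ell_t(0)$. Lemma 2 with $\Phi_0=\Delta=G$ yields the harm bound, as well as
$$\mathbb E\cosh(\mu\|w_T\|)\le(T+1)e^{\lambda^2T}.$$
By Jensen's inequality, $\mu\,\mathbb E\|w_T\|\le\lambda^2T+\log(2T+2)=2\lambda^2T$. That is,
$$\mathbb E\|w_T\|/T\le4G\lambda.\tag{7}$$

Now define the synthetic payoffs $n_t=w_t-(w_{t-1}-J_t)$. They satisfy $\sum_tJ_t=\sum_tn_t-w_T$. With probability at least $1-1/T$, inequality (6) holds in every round. For $\|\delta\|\le1$ we have $\|a_C(\delta)\|\le C\sqrt{k+1}$. So on this event,
$$\frac1T\sum_{t=1}^TP_t(\delta)+C\|\delta\|^{k+1}=\Big\langle a_C(\delta),\frac1T\sum_{t=1}^TJ_t\Big\rangle\ge-\frac{3C}T-C\sqrt{k+1}\,\frac{\|w_T\|}T.$$
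Assumption 1 gives $F_T(\delta)-F_T(0)\ge\frac1T\sum_tP_t(\delta)-\|\delta\|^{k+1}$. Hence, on the same event,
$$\mathrm{Err}_{k,C+1}\le\frac{3C+C\sqrt{k+1}\,\|w_T\|}{T}.$$
Off this event, the error is at most $G$. Taking expectations and applying (7) completes the proof. ∎

**Remark 3.** The vectors $n_t$ play the role of the normal vectors in the reduction of Lee et al. They need not lie in the cone dual to $W$, and different calls to the oracle need not be consistent with each other. Each $n_t$ satisfies the linear inequalities (6), and these survive averaging.

Higher derivatives need not be observed at all.

**Theorem 5.** Given a $(k,C)$-descent oracle, there is an efficient $(k,C+1)$-learner that observes only $\nabla\ell_t(\theta_t)$ in round $t$.

*Proof of Theorem 5.* Assume $\varepsilon\le1$. Let $\xi$ have independent standard logistic coordinates, with joint density $p$. Then $\mathbb E\|\xi\|\le2\sqrt d$, and the entries of $\nabla^jp/p$ are bounded by a constant depending only on $j$. Put $\sigma=\varepsilon/(16G\sqrt d)$ and $\tilde\ell_t(x)=\mathbb E_\xi\,\ell_t(x+\sigma\xi)$. These losses obey Assumption 1 with $2G$ in place of $G$. Differentiating the convolution gives, for $1\le j\le k$,
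$$\nabla^j\tilde\ell_t(x)=(-\sigma)^{1-j}\,\mathbb E_\xi\Big[\nabla\ell_t(x+\sigma\xi)\otimes\frac{\nabla^{j-1}p(\xi)}{p(\xi)}\Big].$$
After symmetrization, one gradient at $x+\sigma\xi$ thus yields an unbiased estimate $\hat P$ of $P_{\tilde\ell_t,x}$. It satisfies $\|\hat P\|\le G'$ for some $G'=\mathrm{poly}(d,G,1/\varepsilon)$, which we take to be at least $2G$.

Run Algorithm 2 with $G'$ on the losses $\tilde\ell_t$. When it draws $x_t$, play $\theta_t=x_t+\sigma\xi_t$ and feed it $\hat P_t$. Unbiasedness leaves $\mathbb E_tD_t$ unchanged, so the proof of Theorem 4 applies to the average of the $\hat P_t$. By orthogonality of martingale differences, this average is within $G'/\sqrt T$ of the true one in expected norm. So for polynomially large $T$, the expected error and harm of $(x_t)$ on $(\tilde\ell_t)$ are at most $\varepsilon/2$.

Finally, $|\tilde\ell_t-\ell_t|\le2G\sigma\sqrt d$ and $|\ell_t(\theta_t+\delta)-\ell_t(x_t+\delta)|\le G\sigma\|\xi_t\|$. Passing to $(\theta_t)$ and $(\ell_t)$ therefore costs at most $8G\sigma\sqrt d=\varepsilon/2$ in expectation. ∎

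## 4 Reducing Offline Descent to Equilibrium

Even on a constant sequence of losses, a learner may never visit a local minimum, since its guarantee concerns averages. We construct a loss on which a harmless learner must either find a descent step or stay near the baseline. If it stays, its equilibrium guarantee certifies the baseline itself.

**Theorem 6.** There is a constant $\kappa$, depending only on $k$, such that any efficient $(k,C)$-learner or efficient $(k,C)$-minimizer yields a $(k,\kappa C+2)$-descent oracle.

*Proof of Theorem 6.* Let $(P,B,\tau)$ be the oracle's input, and set $R=\sqrt kB$. Fix a piecewise polynomial $C^{k+1}$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define
$$f(x)=\chi\Big(\frac{\|x\|^2}{R^2}\Big)\big(P(x)+2\|x\|^{k+1}\big)+\Big(1-\chi\Big(\frac{\|x\|^2}{R^2}\Big)\Big)R^{k+1}.$$
Then $f(0)=0$. By (2), $f\ge-R^{k+1}$ everywhere, and $f(x)\ge R^{k+1}\ge1$ when $\|x\|\ge R$.

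The rescaled function $y\mapsto f(Ry)/R^{k+1}$ has the same form, with $R=1$ and a polynomial of norm at most $1$. It is $C^k$, and it is constant outside the ball of radius $2$. Along any line, its derivatives of orders $0,\dots,k$ and the Lipschitz constant of its $k$-th derivative are bounded in terms of $k$ alone. For the term $\|y\|^{k+1}$, this follows from homogeneity within a plane containing the line and the origin. Hence there is $\kappa=\kappa(k)$ such that
$$|f(x+\delta)-f(x)-P_{f,x}(\delta)|\le\kappa\|\delta\|^{k+1},\qquad|f(x)-f(x')|\le\kappa R^{k+1}\min(\|x-x'\|,1).\tag{8}$$
So $\ell=(f+R^{k+1})/\kappa$ obeys Assumption 1 with $G=\mathrm{poly}(d,B)$. Its Taylor polynomials can be computed in polynomial time.

Run the learner with accuracy $\varepsilon$ on the constant sequence $\ell$, and let $\theta$ be a uniformly random one of its decisions. If a minimizer is given instead, let $\theta$ be its output. In either case, for all $\|\delta\|\le1$,
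$$\mathbb Ef(\theta)\le\kappa\varepsilon,\qquad\mathbb E[f(\theta+\delta)-f(\theta)]\ge-\kappa C\|\delta\|^{k+1}-\kappa\varepsilon.\tag{9}$$

Let $S$ be the event that $P(\theta)+\|\theta\|^{k+1}\le-\varepsilon$, and let $m=\min(\|\theta\|,1)$. Off $S$, we have $f(\theta)\ge m^{k+1}-\varepsilon$, whether or not $\|\theta\|\le R$. Thus in all cases
$$f(\theta)\ge m^{k+1}-\varepsilon-2R^{k+1}\mathbf 1_S.$$
Suppose that $\Pr(S)\le\varepsilon$. The first inequality in (9) gives $\mathbb E\,m^{k+1}\le(\kappa+3)R^{k+1}\varepsilon$. Combining Jensen's inequality with the second inequalities in (8) and (9), we get, for $\|\delta\|\le1$,
$$P(\delta)+2\|\delta\|^{k+1}=f(\delta)-f(0)\ge-\kappa C\|\delta\|^{k+1}-\kappa\varepsilon-2\kappa R^{k+2}\big((\kappa+3)\varepsilon\big)^{1/(k+1)}.$$
Choose $\varepsilon=1/\mathrm{poly}(B,1/\tau)$ so that the last two terms have total magnitude less than $\tau$. Then (3) fails with the constant $\kappa C+2$.

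So whenever (3) holds with that constant, $\Pr(S)>\varepsilon$. Repeat the experiment $\lceil1/\varepsilon\rceil$ times and return the point with the smallest value of $P(\theta)+\|\theta\|^{k+1}$. This value is at most $-\varepsilon$ with probability at least $1-1/e$. ∎

**Corollary 7 (Equivalence).** For every $k$, each of the following yields the other two, with $C$ changed by a factor depending only on $k$:

1. an efficient $(k,C)$-minimizer for a single fixed loss;
2. a $(k,C)$-descent oracle;
3. an efficient $(k,C)$-learner against adaptive adversaries.

This holds whether the learner observes Taylor polynomials or only gradients.

*Proof of Corollary 7.* By Theorems 5 and 6, it remains to build a minimizer from an oracle. Start at $\theta=0$ and call the oracle, with repetitions, on $P_{\ell,\theta}$ with tolerance $\varepsilon/2$. Move to $\theta+x$ after a success, and stop otherwise. By Assumption 1, each move lowers $\ell$ by at least $1/q$, so there are at most $Gq$ moves. With logarithmically many repetitions, (3) fails at the final point with probability at least $1-\varepsilon/(2G)$. In that case $\mathrm{Err}_{k,C+1}\le\varepsilon/2$. ∎

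## 5 Applications

### 5.1 The Tractability Frontier

**Theorem 8.**

(a) For $k\in\{1,2\}$, there is an efficient $(k,2)$-learner.

(b) There is an efficient $(3,C)$-learner with $C=O(d)$.

(c) For $k\ge4$ and any polynomially bounded $C$, an efficient $(k,C)$-learner would solve CLIQUE in randomized polynomial time.

In (a) and (b), the bounds of Theorem 4 hold under Taylor feedback.

We use a standard approximation for cubic forms; see He et al. (2010).

**Proposition 3.** Given a cubic form $\Gamma$ and an ellipsoid $E$ centered at the origin, one can find $x\in E$ in polynomial time with $|\Gamma(x)|\ge\alpha^{-1}\max_E|\Gamma|$, where $\alpha=6\sqrt d$.

*Proof of Proposition 3.* After a linear change of variables, $E$ is the unit ball. Write $\Gamma[\cdot,\cdot,\cdot]$ for the symmetric trilinear form. Since $\Gamma(v)=\sum_iv_i\Gamma[e_i,v,v]$, some matrix $\Gamma[e_i,\cdot,\cdot]$ has a unit eigenvector $y$ with $|\Gamma[e_i,y,y]|\ge\max_E|\Gamma|/\sqrt d$. Now
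$$\Gamma(e_i+y)+\Gamma(e_i-y)-2\Gamma(e_i)=6\Gamma[e_i,y,y].$$
So one of the points $(e_i\pm y)/2$ and $e_i/2$ has $|\Gamma|\ge\frac3{16}|\Gamma[e_i,y,y]|$. ∎

*Proof of Theorem 8.* For (a) and (b), it suffices to construct descent oracles. Write $P(x)=\langle g,x\rangle+Q(x)+\Gamma(x)$, with $Q$ quadratic and $\Gamma$ cubic. Suppose $\delta$ witnesses (3). There are three cases.

*Case 1: $\|g\|\ge\tau/4$.* Take $x=-sg/\|g\|$ with $s=\tau/(24B)$. Then
$$P(x)+\|x\|^{k+1}\le-s\tau/4+3Bs^2=-\tau^2/(192B).$$

*Case 2: $Q(v)\le-\tau/4$ for a unit vector $v$.* Here $k\ge2$. Take $x=\pm sv$ with $s=\tau/8$, choosing the sign that makes the odd part of $P$ nonpositive. Then
$$P(x)+\|x\|^{k+1}\le-s^2\tau/4+s^3=-\tau^3/512.$$

*Case 3: neither holds.* Then $Q'(x)=Q(x)+\tau\|x\|^2/4$ is positive definite, and
$$Q'(\delta)+C\|\delta\|^{k+1}+\Gamma(\delta)\le-\tau/2.$$
This is impossible if $k\le2$. So those orders have oracles with $C=1$, proving (a).

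For $k=3$, set $s=10\alpha$ and $C=64s^2=O(d)$. The number $m=-\Gamma(\delta)$ lies in $[\tau/2,B]$ and is at least $Q'(\delta)+C\|\delta\|^4$. By trying each $h=2^i\tau/2\le2B$, we may assume $m\le h\le2m$. The ellipsoid
$$E=\big\{x:\ Q'(x)/h+\|x\|^2\sqrt{C/h}\le2\big\}$$
then contains $\delta$. Proposition 3 gives a point $x$ with
$$|\Gamma(x)|\ge h/(2\alpha),\qquad Q(x)\le2h,\qquad\|x\|^4\le4h/C.$$
The odd function $o(u)=u\langle g,x\rangle+u^3\Gamma(x)$ satisfies $o(2s)-2o(s)=6s^3\Gamma(x)$. Hence some $u\in\{\pm s,\pm2s\}$ has $o(u)\le-s^3h/\alpha$. For this $u$,
$$P(ux)+\|ux\|^4\le s^2h\Big(-\frac s\alpha+8+\frac{64s^2}C\Big)=-s^2h\le-\tau.$$
This proves (b).

For (c), Theorem 6 gives a $(k,C')$-descent oracle with $C'$ polynomially bounded. Let $A$ be the adjacency matrix of a graph on $d$ vertices with clique number $\omega$. Motzkin and Straus (1965) showed that
$$\max_{\|x\|=1}\sum_{i,j}A_{ij}x_i^2x_j^2=1-1/\omega.$$
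Given an integer $2\le n\le d$, let
$$P(x)=\Big(1-\frac1{n-1}\Big)\|x\|^4-\sum_{i,j}A_{ij}x_i^2x_j^2.$$
If $\omega<n$, then $P\ge0$ and the oracle cannot succeed. If $\omega\ge n$, then $P(v)\le-1/d^2$ for some unit vector $v$. With $r=1/(2C'd^2)$, the point $\delta=rv$ witnesses (3) for $\tau=r^4/(2d^2)$. So the oracle succeeds with probability at least $1/2$. ∎

**Remark 4.** Up to absolute constants, the best tractable $C$ at order three is the square of the best approximation ratio for maximizing a cubic form on the sphere. The proof above turns a ratio $\alpha$ into $C=O(\alpha^2)$.

Conversely, let $\|\Gamma\|=1$ and $\gamma=\max_{\|x\|=1}\Gamma(x)$, so $\gamma\in[1/\mathrm{poly}(d),1]$. Guess $a\in[\gamma^2/(16C),\gamma^2/(8C)]$ among powers of two, and let $P(x)=a\|x\|^2-\Gamma(x)$. Then (3) holds at radius $\gamma/(2C)$ with $\tau=\gamma^4/(32C^3)$. A successful output of a $(3,C)$-descent oracle satisfies
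$$\Gamma(x)>a\|x\|^2+\|x\|^4\ge\gamma\|x\|^3/(2\sqrt C).$$

### 5.2 Sharp Rates at Order Two

At order two, drift and diffusion can replace jumps. The dimension then enters the rate only through a logarithm. Write $g_t=\nabla\ell_t(\theta_t)$ and $H_t=\nabla^2\ell_t(\theta_t)$, with time-averages $\bar g$ and $\bar H$.

**Theorem 9.** Suppose the losses are $C^2$ and nonnegative, with $\ell_t(0)\le\Delta$, $\|\nabla\ell_t\|\le L$ and $\|\nabla^2\ell_t\|_{\rm op}\le\beta$. Fix $T\ge1$ and $p\in(0,1)$, and let $\Lambda=\log(2d(T+2)/p)$.

(a) There is a Learner, using one eigendecomposition per round, with $\mathbb E\,\mathrm{Harm}\le2\Delta/T$ and, with probability at least $1-p$,
$$\|\bar g\|\le2L\sqrt{\Lambda/T},\qquad\bar H\succeq-2\beta\sqrt{\Lambda/T}\;I.$$

(b) If $2\le d\le e^T$, Nature can force $\mathbb E\,\lambda_{\min}(\bar H)\le-c\beta\sqrt{\log d/T}$ against every Learner, where $c>0$ is an absolute constant.

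*Proof of Theorem 9.* For (a), let $\lambda=\sqrt{\Lambda/T}$. If $\lambda>1$, playing $0$ suffices. Otherwise, set
$$\rho=\frac1{1+\lambda^2},\qquad w_t=-\frac\lambda L\sum_{i\le t}g_i,\qquad M_t=-\frac\lambda\beta\sum_{i\le t}H_i.$$
Play $\theta_t\sim\mathrm{Res}(b_t,A_t,0)$, where
$$b_t=\frac{\Delta\rho^t\lambda}L\nabla\varphi(w_{t-1}),\qquad A_t=\frac{\Delta\rho^t\lambda}{\beta d}\,e^{M_{t-1}}\succeq0.$$
Thus the Learner injects noise mainly along directions of accumulated negative curvature.

Let $\Phi_t=\Delta\rho^t(\varphi(w_t)+\psi(M_t))$ and $D_t=\langle b_t,g_t\rangle+\langle A_t,H_t\rangle$. Propositions 1 and 2 verify the hypotheses of Lemma 2, with $\Phi_0=2\Delta$. This gives the harm bound and $\mathbb E\,\Phi_T\le(T+2)\Delta$. By Markov's inequality, with probability at least $1-p$,
$$\varphi(w_T)+\psi(M_T)\le e^{\lambda^2T}(T+2)/p.$$
On this event, $\|w_T\|\le2\Lambda$ and $\lambda_{\max}(M_T)\le2\Lambda$. Dividing by $\lambda T/L$ and $\lambda T/\beta$, respectively, proves (a).

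For (b), Nature draws independent uniform phases $\phi_{t,i}\in[0,2\pi)$ and plays
$$\ell_t(\theta)=\frac\beta{\omega^2}\sum_{i=1}^d\big(1+\cos(\omega\theta_i+\phi_{t,i})\big).$$
These losses are admissible for large $\omega$. Whatever the Learner does, each $H_t$ is diagonal. The diagonal entries are i.i.d. across $t$ and $i$, symmetric, and have mean absolute value $2\beta/\pi$. Condition on their signs and apply Jensen's inequality. This shows that $-\mathbb E\,\lambda_{\min}(\bar H)$ is at least $2\beta/(\pi T)$ times the expected maximum of $d$ independent sums of $T$ random signs. For $2\le d\le e^T$, that expected maximum is $\Omega(\sqrt{T\log d})$ by the standard binomial tail estimate. ∎

### 5.3 Nonconvex Games

**Corollary 10.** Consider an $n$-player game in which player $i$ chooses $\theta^i\in\mathbb R^d$. Suppose each loss $L_i(\cdot,\theta^{-i})$ obeys Assumption 1 with $k=3$, for every $\theta^{-i}$. In time $\mathrm{poly}(n,d,G,1/\varepsilon)$, with each player seeing only their own gradients, the players can sample a profile $\theta$ such that, for every $i$ and all $\|\delta\|\le1$,
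$$\mathbb EL_i(\theta)\le\mathbb EL_i(\theta^i+\delta,\theta^{-i})+O(d)\|\delta\|^4+\varepsilon,\qquad\mathbb EL_i(\theta)\le\mathbb EL_i(0,\theta^{-i})+\varepsilon.$$

*Proof of Corollary 10.* The players independently run the gradient-feedback learner from Theorems 5 and 8(b), and output the profile of a uniformly random round. Given the past, their draws in a round are independent. So each player faces a Nature of the kind allowed in Section 2.1. ∎

## 6 Discussion

With randomized decisions, GEQ is the first level of a hierarchy that matches offline nonconvex optimization. Nonnegativity replaces restorativity, the correction costs only a constant in total expected loss, and each order is tractable online exactly when it is tractable offline.

Our results concern unconstrained decisions, and they control harm only in expectation. They also require that Nature not see the current random draw, which Remark 2 shows is unavoidable. Two questions remain open. One is the optimal rate for $k\ge2$ under gradient feedback, where Theorem 5 gives only a polynomial bound. The other is how slowly the decisions can move while still reaching equilibrium, since our learners resample in every round.

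## References

- N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.
- A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT, 2016.
- A. Angelopoulos, M. Jordan, R. Tibshirani. Gradient equilibrium in online learning: theory and applications. JMLR, 2025.
- A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
- Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. NeurIPS, 2024.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- T. Ding, I. Gibbs, R. Tibshirani. Calibrated multi-level quantile forecasting. Preprint, 2025.
- E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.
- S. He, Z. Li, S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. Mathematical Programming, 2010.
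- S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. SIAM Journal on Computing, 2009.
- B. Lee, N. Haghtalab, M. Jordan, R. Tibshirani. Blackwell approachability and gradient equilibrium are equivalent. COLT, 2026. arXiv:2606.27315.
- T. Liu, E. Dobriban, F. Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 1965.
- K. Murty, S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. Mathematical Programming, 1987.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Mathematical Programming, 2006.
- F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.
- J. V. Romano, M. Zaffran, R. Tibshirani. Momentum smooths the path to gradient equilibrium. arXiv:2611.40286, 2026.
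- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
- K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.
- B. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS, 2024.
- K. Zhang, L. Zhang, Y. Pang, Y. Wen, Z. Deng, Y. Han. Constrained gradient equilibrium: approachability under locally constrained adversaries. arXiv:2610.33985, 2026.
- Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
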